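# How far below √T can coverage conditions take online reinforcement learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage conditions are known to make online reinforcement learning (RL) sample-efficient. We determine how much they improve the *rate* of regret in linear MDPs. For worst-case rewards the rate stays at $\sqrt T$, so we leave features and transitions arbitrary and draw only the reward parameter from a smooth distribution. If every feature direction is reachable and the $L^p$ coverability is bounded, the optimal regret is
$$\widetilde\Theta\big(T^{2p/(5p-1)}\big).$$
This is $T^{2/5}$ under standard coverability and $T^{4/9}$ under its $L^2$ version. Either condition alone leaves the rate at $\sqrt T$. For a general coverage condition, the optimal regret solves one scalar equation, which also accounts for moderate amounts of offline data. A single polynomial-time algorithm attains all these rates without knowing which condition holds. LSVI-UCB and posterior sampling both remain at $\sqrt T$.

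## 1 Introduction

A coverage condition asks that one distribution $\mu$ dominate the state-action distributions of all relevant policies. Xie et al. (2023) showed that the mere existence of $\mu$ gives $\widetilde O(\sqrt T)$ regret under Bellman completeness. Liu, Viano and Cevher (2023) introduced $L^p$ versions of this condition. They also raised a further question: when linear structure already gives $\sqrt T$ regret, can coverage give a faster rate?

It cannot do so uniformly over rewards. Take two actions with scalar features $\pm1$, noisy rewards, and reward parameter $\pm T^{-1/2}$. This problem has coverability 2, yet every algorithm has regret $\Omega(\sqrt T)$. The question is therefore about typical rewards.

We study *smoothed regret*. An adversary who knows $T$ chooses the features and transitions, and then the reward parameter is drawn from a distribution of width $\sigma$. Smoothing alone does not help, since linear bandits on the sphere still have Bayesian regret $\Omega(\sqrt T)$ (Rusmevichientong and Tsitsiklis, 2010).

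We describe a coverage condition by a concave function $\kappa$: a set of $\mu$-measure $z$ is visited with probability at most $\kappa(z)$. Let $\gamma$ measure the reachability of feature directions, and let $n$ lower bound the eigenvalues of the offline Gram matrices. Our main result identifies the optimal smoothed regret with the solution $R^\star$ of
$$R^2=T\,\kappa\!\left(\frac{1}{\sigma\sqrt{n+\gamma^2R}}\right). \tag{1}$$
The upper bound always holds, up to factors polynomial in the dimension, the horizon and logarithms (Theorem 2). The lower bound holds whenever $R^\star\ge\max\{1/\sigma,\sigma n\}$ (Theorem 3). The table lists special cases with constant coefficients.

| Occupancy coverage | Feature coverage | Optimal smoothed regret |
|---|---|---|
| none | yes | $\sqrt T$ |
| $L^\infty$ | none | $\sqrt T$ |
| $L^p$ | yes | $T^{2p/(5p-1)}$ |
| $L^\infty$ outside mass $\zeta$ | yes | $T^{2/5}+\sqrt{\zeta T}$ |
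| $L^p$ | offline only, $1\le n\le T^{2p/(5p-1)}$ | $\sqrt T\,n^{-(p-1)/(4p)}$ |

**Technical contributions:** Section 3 uses coverage to show that the optimal policy rarely meets a near-tie. Section 4 shows that optimism pays only for episodes containing a near-tie, and turns this cost into an observable quantity that sets the exploration budget. Section 5 gives matching lower bounds.

**Goal of this paper:** We seek the exact effect of coverage on the rate. We assume no gap, no margin condition, and no diversity of the optimal policy's features. We do not optimize the dependence on dimension or horizon.

## 2 Preliminaries and related work

**Notations:** The norm $\|\cdot\|$ is Euclidean, $\|x\|_A^2=x^\top Ax$, and $a\vee b=\max\{a,b\}$. The symbol $\lesssim$ hides absolute constants.

### 2.1 Basic concepts

**Linear MDPs** (Jin et al., 2020): An episode has $H$ steps and starts from a fixed distribution. The state space is arbitrary. Each state offers a nonempty subset of a finite action set $\mathcal A$, whose size does not enter our main bounds.

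The learner knows features $\phi_h(s,a)\in\mathbb R^d$ of norm at most 1. Rewards are random in $[-1,1]$, with mean $\langle\phi_h(s,a),\theta_h\rangle$ and $\|\theta_h\|\le1$. For $h<H$ and bounded $f$,
$$\mathbb P_hf(s,a)=\langle\phi_h(s,a),\psi_hf\rangle,\qquad \|\psi_hf\|\le\sqrt d\,\|f\|_\infty,$$
where the linear map $\psi_h$ is unknown. We set $\psi_H=0$. Then
$$Q_h^\star=\langle\phi_h,w_h\rangle,\qquad w_h=\theta_h+\psi_hV^\star_{h+1}. \tag{2}$$
Let $\pi^\theta$ be the optimal policy that breaks ties by smallest index, and let $\rho_h^\theta$ be its state-action law at step $h$. The regret is
$$\mathtt{Regret}_\theta(T)=\sum_{t=1}^T\mathbb E\Big[V_1^\star(s_1^t)-\sum_{h=1}^Hr_h^t\Big].$$

**Offline data:** For each step, the learner may hold $n_{\rm off}$ independent transitions from fixed state-action pairs whose Gram matrix is at least $nI$. Purely online RL is the case $n=n_{\rm off}=0$. Put $\bar T=T+n_{\rm off}$ and $\iota=\log(4dH\bar T)$.

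### 2.2 Related works

**Coverage in online RL:** Xie et al. (2023) and Amortila et al. (2024) use coverage to establish learnability. Theorem 2 of Liu et al. (2023) states rates below $\sqrt T$ for LSVI-UCB, uniformly over rewards, under feature coverage and a low-variance condition. Its proof bounds the norms of Gram matrices by $d+\lambda$ or $d$, although they can grow linearly with the sample size. The two-action example of Section 1 meets both conditions, with variance zero, so no such uniform statement holds in our model. We use the definitions of that paper but none of its theorems.

**Fast rates:** Known results assume a positive gap (He et al., 2021; Zhang et al., 2026), a margin condition (Papini et al., 2021), or diverse contexts (Ghosh and Sankararaman, 2022).

The closest work is by Raghavan et al. (2020), from whom we take the idea that a prior makes near-ties rare. For contextual bandits with a Gaussian prior, they prove Bayesian regret $\widetilde O(|\mathcal A|^{2/3}T^{1/3})$, without a matching lower bound. They add fresh Gaussian noise to every action's features in every round, which makes exploration free. Our features are not perturbed, and exploration has to be paid for.

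### 2.3 Coverage conditions

A *coverage modulus* is a concave nondecreasing function $\kappa:[0,\infty]\to[0,1]$ with $\kappa(1/8)=1$. The last requirement is a normalization. Concavity gives
$$\kappa(Lz)\le L\kappa(z)\qquad\text{for }L\ge1. \tag{3}$$

**Assumption 1** (occupancy coverage). There are distributions $\mu_h$ such that $\rho_h^\theta(E)\le\kappa(\mu_h(E))$ for all $\theta$, $h$ and measurable $E$.

Only optimal policies need to be covered, and the learner knows neither $\mu$ nor $\kappa$. The main example is the coefficient of Liu et al. (2023),
$$C_{\tt cw}=\inf_\mu\ \sup_{\pi\in\Pi,\,h}\Big\|\frac{\mathrm d\rho_h^\pi}{\mathrm d\mu_h}\Big\|^p_{L^p(\mu_h)},$$
for a class $\Pi$ containing every $\pi^\theta$. If $C_{\tt cw}^{1/p}<C$ and $C\ge16$, Hölder's inequality gives Assumption 1 with
$$\kappa(z)=\min\{1,Cz^{1-1/p}\}. \tag{4}$$
The case $p=\infty$ is the coverability of Xie et al. (2023). If $\rho_h^\theta\le C\mu_h$ apart from a remainder of mass $\zeta$, we may take $\kappa(z)=\min\{1,Cz+\zeta\}$. The choice $\kappa\equiv1$ assumes nothing.

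### 2.4 Basic assumptions

**Assumption 2** (feature coverage). For some $\gamma\ge0$, every step $h$ and unit vector $v$ satisfy $\sup_\pi\mathbb E_\pi|\langle\phi_h(s_h,a_h),v\rangle|\ge\gamma$.

This holds if some mixture of policies has $\lambda_{\min}(\mathbb E[\phi_h\phi_h^\top])\ge\gamma$. The learner does not know the mixture, and $\gamma=0$ assumes nothing.

**Definition 1** (after Beier and Vöcking, 2006). A law for $\theta$ is *$\sigma$-smooth* if each of its $dH$ coordinates has conditional density at most $1/\sigma$ given the others.

An example is the uniform law on a cube of side $\sigma$. The right side of (1) is positive, continuous and nonincreasing in $R>0$, so $R^\star$ exists and is unique.

## 3 Warm-up: Coverage makes near-ties rare

**Definition 2.** At step $h$, a pair $(s,a)$ is *$\epsilon$-stable for $u\in\mathbb R^d$* if every available action $a'$ satisfies
$$\langle\phi_h(s,a)-\phi_h(s,a'),u\rangle\ge\epsilon\,\|\phi_h(s,a)-\phi_h(s,a')\|.$$
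Let $\mathsf F_\theta(\epsilon)$ be the probability that the trajectory of $\pi^\theta$ contains, at some step $h$, a pair that is not $\epsilon$-stable for $w_h$.

Stability means that $a$ stays greedy when $u$ moves by at most $\epsilon$. It corresponds to the distance to degeneracy of El Balghiti et al. (2019). Unlike a gap, it is unaffected by shrinking the feature differences.

**Lemma 1.** *Under Assumption 1 and a $\sigma$-smooth law,*
$$\mathbb E_\theta\,\mathsf F_\theta(\epsilon)\le H\,\kappa\big(2d^{3/2}\epsilon/\sigma\big).$$

**Proof sketch:** The parameters for which a *fixed* pair is greedy form a convex cone, and a smooth parameter rarely lies near its boundary. The pair visited by $\pi^\theta$ depends on $\theta$, and coverage removes this dependence. See Appendix B.

## 4 Exploration/coverage trade-off

### 4.1 A regret bound for every reward

Algorithm 1 (Appendix A) uses two kinds of episodes. An *exploitation* episode runs LSVI-UCB and records a charge, namely twice the bonus collected from the first unstable decision onward. An *exploration* episode ignores rewards and maximizes an enlarged bonus, as in reward-free RL (Wang et al., 2020). The algorithm explores whenever the total charge exceeds $H$ times the number of exploration episodes so far.

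Let $\beta=c_0dH\sqrt\iota$ for a large absolute constant $c_0$, and put
$$\epsilon(m)=4\sqrt d\,H\beta/\sqrt m.$$

**Theorem 1.** *Under Assumption 2, for every $\theta$ and every $m\ge1$, Algorithm 1 satisfies*
$$\mathtt{Regret}_\theta(T)\lesssim\beta H+\frac{dH^3\iota\,(m\vee\beta^2)}{\gamma^2}+\beta H\sqrt{d\iota\,T\,\mathsf F_\theta(2\epsilon(m))}.$$
*The middle term is absent if $m\le n+1$.*

**Remark:** Taking $m=1$ shows that the algorithm always keeps the $\widetilde O(\sqrt{d^3H^4T})$ guarantee of LSVI-UCB. Its running time is polynomial in $d,H,|\mathcal A|$ and $\bar T$.

### 4.2 The smoothed regret

**Theorem 2.** *Under Assumptions 1 and 2 and any $\sigma$-smooth law, Algorithm 1 satisfies*
$$\mathbb E_\theta\,\mathtt{Regret}_\theta(T)\lesssim d^3H^5\iota^2\,(R^\star+1).$$
*In particular, for fixed $\gamma,\sigma>0$, no offline data, and the $L^p$ modulus (4),*
$$R^\star\asymp\min\big\{\sqrt T,\ (CT)^{2p/(5p-1)}\big\}.$$

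**Remark:**

*i)* The algorithm is not given $\kappa,\gamma,\sigma$ or the law of $\theta$.

*ii)* Every linear MDP has coverability at most $2d|\mathcal A|$. Indeed, its state laws at each step span at most $d$ dimensions, so all are combinations of $d$ of them with coefficients in $[-2,2]$ (a barycentric spanner; see Huang et al., 2023). Average those laws and choose actions uniformly. Hence, for fixed $d,H,\sigma$ and $\gamma>0$, the smoothed regret is always $\widetilde O((|\mathcal A|T)^{2/5})$.

**Proof sketch:** Suppress all parameters except $T$ and $\kappa$. About $m$ exploration episodes locate $w_h$ within $m^{-1/2}$. By Lemma 1, only about $T\kappa(m^{-1/2})$ later episodes meet a decision that remains in doubt. Optimism pays the square root of their number. Balancing $m$ against $\sqrt{T\kappa(m^{-1/2})}$ gives (1). Both theorems are proved in Appendix C.

### 4.3 Linear Bellman completeness

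The transitions need not have low rank. Write $V^u(s)=\max_a\langle\phi_h(s,a),u\rangle$ for a state at step $h$.

**Proposition 1.** *Replace the assumption on transitions by the following two conditions:*

- *$\mathbb P_hV^u$ is linear in $\phi_h$ for every $u$;*
- *the features are normalized so that $\|v\|\le\sqrt d\,\|\langle\phi_h,v\rangle\|_\infty$ for every $v$.*

*Strengthen Assumption 2 to $\sup_\pi|\mathbb E_\pi\langle\phi_h,v\rangle|\ge\gamma$. Then a variant of Algorithm 1 satisfies Theorems 1 and 2.*

The proof is in Appendix C.4. We do not claim that this variant runs in polynomial time.

## 5 The rate is optimal

**Theorem 3.** *Let $\kappa$ be any coverage modulus, $\sigma\in(0,1/4]$, $\gamma\in[0,1/56]$, and $n\ge0$ an integer. Suppose $R^\star\ge\max\{1/\sigma,\sigma n\}$. There is a linear MDP with $H=1$, $d=3$ and $n_{\rm off}=3n$ satisfying Assumptions 1 and 2, and a $\sigma$-smooth law, for which every algorithm has*
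$$\mathbb E_\theta\,\mathtt{Regret}_\theta(T)\gtrsim R^\star.$$
*This holds even if the algorithm knows everything except $\theta$. The instance covers all policies and meets the hypotheses of Proposition 1. For the modulus (4), it has $C_{\tt cw}^{1/p}\le C$.*

**Remark:**

*i)* If $\kappa\equiv1$, or if $\gamma=n=0$, then $R^\star=\sqrt T$. Both kinds of coverage are therefore needed.

*ii)* The $L^p$ conditions are exactly those that improve the exponent. Fix $\gamma,\sigma>0$ and $n=0$. By (1), $R^\star=O(T^{1/2-c})$ for some $c>0$ if and only if $\kappa(z)\le Az^b$ for some $A$ and $b\in(0,1)$. Applying the latter bound to $E=\{\mathrm d\rho/\mathrm d\mu>x\}$ gives $\mu(E)\le(A/x)^{1/(1-b)}$. This bounds the $L^p$ norm for all $1<p<1/(1-b)$.

**Proof sketch:** A rare state offers many actions on a circular arc, and coverage limits how often this state can occur. The best action reveals little about which of its neighbors might be better. A common state offers that information at a price. See Appendix D.

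Standard algorithms do not buy enough of this information.

**Proposition 2.** *For every $T\ge16$, each of the following algorithms has smoothed regret $\Omega(\sqrt T)$ on an instance whose coverability, $\gamma$ and $\sigma$ are absolute constants:*

- *LSVI-UCB with any regularizer $\lambda\ge1$ and bonus parameter $B\ge2\sqrt\lambda$;*
- *posterior sampling with the true prior.*

Algorithm 1 has smoothed regret $\widetilde O(T^{2/5})$ on the same instances. The mechanism is the one identified by Lattimore and Szepesvári (2017), and here it changes the exponent of $T$.

## 6 Conclusion

Equation (1) gives the benefit of a coverage condition when linear structure is already available, and one algorithm attains it for all conditions. Two regimes remain open. We have no matching lower bound when $\sigma n>R^\star$. The hard instances for rates below $\sqrt T$ also use a growing number of actions, so a better exponent may be possible for fixed $|\mathcal A|$.

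# Appendix

## A Flowchart of the algorithm

At the start of episode $t$, let $(\phi_i,r_i,s_i')$ range over all offline and online data for step $h$. Define
$$\Lambda_h=I+\sum_i\phi_i\phi_i^\top,\qquad b_h(s,a)=\|\phi_h(s,a)\|_{\Lambda_h^{-1}},\qquad m_t=\min_h\lambda_{\min}(\Lambda_h).$$
The sequence $m_t$ is nondecreasing, with $m_1\ge n+1$. Write $b_h^t=b_h(s_h^t,a_h^t)\le1$.

For $\chi\in\{0,1\}$ and $B>0$, the routine $\mathrm{LSVI}(\chi,B)$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\widehat w_h=\Lambda_h^{-1}\sum_i\phi_i\big(\chi r_i+V_{h+1}(s_i')\big),$$
$$Q_h=\langle\phi_h,\widehat w_h\rangle+Bb_h,\qquad V_h=\mathrm{clip}_{[-H,H]}\max_aQ_h(\cdot,a).$$
It returns the policy that is greedy for the unclipped $Q_h$.

**Algorithm 1.** Set $S=N=0$. For $t=1,\dots,T$:

1. If $HN<S$, *explore*. Play $\mathrm{LSVI}\big(0,2\sqrt{m_t\vee\beta^2}\big)$ and increase $N$ by one.
2. Otherwise, *exploit*. Play $\mathrm{LSVI}(1,\beta)$. Let $\tau$ be the first step $h$ at which $(s_h^t,a_h^t)$ is not $\epsilon(m_t)$-stable for $\widehat w_h$, with $\tau=H+1$ if there is none. Increase $S$ by $c_t=2\beta\sum_{h=\tau}^Hb_h^t$.

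## B Proof for Section 3

Fix $h$. For a pair $x=(s,a)$, let $\mathcal K_x$ be the closed convex cone of vectors $u$ for which $a$ maximizes $\langle\phi_h(s,\cdot),u\rangle$. The pair is $\epsilon$-stable for $u$ exactly when $\mathcal K_x$ contains the ball of radius $\epsilon$ about $u$. Let $E_\theta$ be the set of pairs $x$ that have $w_h\in\mathcal K_x$ but are not $\epsilon$-stable for $w_h$.

Put $\ell=\sqrt d\,\epsilon$. The convex hull of the points $w_h\pm\ell e_i$ contains the ball of radius $\epsilon$ about $w_h$. So if $x\in E_\theta$, one of these $2d$ points lies outside $\mathcal K_x$.

Fix $i$ and a sign, and condition on every coordinate of $\theta$ except $\theta_{h,i}$. By (2), $w_h$ is $\theta_h$ shifted by a vector that depends only on later steps. Thus $w_h$ ranges over a line parallel to $e_i$, with density at most $1/\sigma$. This line meets $\mathcal K_x$ in an interval. The points of the interval that leave it after the shift by $\ell$ have total length at most $\ell$. Therefore
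$$\Pr\nolimits_\theta(x\in E_\theta)\le2d\ell/\sigma\qquad\text{for every fixed }x.$$
Assumption 1, Jensen's inequality and Fubini's theorem give
$$\mathbb E_\theta\,\rho_h^\theta(E_\theta)\le\kappa\big(\mathbb E_\theta\,\mu_h(E_\theta)\big)\le\kappa\big(2d^{3/2}\epsilon/\sigma\big).$$
Every pair played by $\pi^\theta$ has $w_h\in\mathcal K_x$. A union bound over $h$ proves Lemma 1. ∎

## C Proofs for Section 4

Call an episode *valid* if its call to LSVI and all earlier calls satisfy
$$\|\widehat w_h-\chi\theta_h-\psi_hV_{h+1}\|_{\Lambda_h}\le\beta\qquad\text{for all }h. \tag{5}$$
Validity is determined before the episode is played. By Lemma 4 (Appendix E), all episodes are valid with probability at least $1-1/T$. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the history before episode $t$.

### C.1 The two kinds of episodes

**Lemma 2.** *A valid exploration episode satisfies*
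$$\mathbb E_t\sum_h(b_h^t)^2\ge\frac{\gamma^2}{9H(m_t\vee\beta^2)}.$$

*Proof.* Put $M=m_t\vee\beta^2$. By (5),
$$\mathbb P_hV_{h+1}+\sqrt M\,b_h\le Q_h\le\mathbb P_hV_{h+1}+3\sqrt M\,b_h. \tag{6}$$
Backward induction gives $0\le V_h\le H$. For every action $a$, the left inequality then gives
$$V_h(s)\ge\mathbb P_hV_{h+1}(s,a),\qquad V_h(s)\ge\min\{1,\sqrt M\,b_h(s,a)\}.$$
The first bound implies $\mathbb E_tV_1(s_1)\ge\mathbb E_\pi V_k(s_k)$ for every policy $\pi$ and step $k$.

Choose $k$ and a unit vector $v$ with $v^\top\Lambda_kv=m_t$. By Cauchy–Schwarz,
$$|\langle\phi_k(s,a),v\rangle|\le\min\{1,\sqrt M\,b_k(s,a)\}\le V_k(s).$$
Assumption 2 now yields $\mathbb E_tV_1(s_1)\ge\gamma$. Unrolling the right inequality of (6) along the played policy gives
$$\gamma\le3\sqrt M\;\mathbb E_t\sum_hb_h^t. \tag{7}$$
Another application of Cauchy–Schwarz finishes the proof. ∎

**Lemma 3.** *A valid exploitation episode has conditional expected regret at most $\mathbb E_tc_t$. Moreover, $\Pr_t(\tau\le H)\le\mathsf F_\theta(2\epsilon(m_t))$.*

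*Proof.* Let $\pi$ be the played policy and $\epsilon=\epsilon(m_t)$. By (5),
$$0\le Q_h-\langle\phi_h,\theta_h\rangle-\mathbb P_hV_{h+1}\le2\beta b_h.$$
Backward induction gives $Q_h\ge Q_h^\star\ge-H$, and hence $V_h^\star\le V_h\le\max_aQ_h$. Unrolling along $\pi$, we obtain for every state
$$V_h^\pi(s)\le V_h^\star(s)\le V_h(s)\le V_h^\pi(s)+2\beta\,\mathbb E_\pi\Big[\sum_{k\ge h}b_k\,\Big|\,s_h=s\Big]. \tag{8}$$
Since $b_k\le m_t^{-1/2}$, we have $\|V_h-V_h^\star\|_\infty\le2\beta H/\sqrt{m_t}$. Then (2) and (5) give
$$\|\widehat w_h-w_h\|\le\frac{\beta+2\sqrt d\,H\beta}{\sqrt{m_t}}\le\frac34\epsilon.$$
The bonus $\beta b_h$ is $(\epsilon/4)$-Lipschitz in the feature vector. So $Q_h-Q_h^\star$ is $\epsilon$-Lipschitz in the feature vector. Two facts follow.

(a) Suppose $(s,a)$ is $\epsilon$-stable for $\widehat w_h$. Then it is $(\epsilon/4)$-stable for $w_h$. Hence $a$ is optimal and has the same feature vector as $\pi_h^\theta(s)$.

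(b) Suppose $(s,a^\star)$, with $a^\star=\pi_h^\theta(s)$, is $2\epsilon$-stable for $w_h$. Then for every $a'$,
$$Q_h(s,a^\star)-Q_h(s,a')\ge\epsilon\,\|\phi_h(s,a^\star)-\phi_h(s,a')\|.$$
Hence the played action has the same feature vector as $a^\star$, and it is $\epsilon$-stable for $\widehat w_h$.

By (a), every action before step $\tau$ is optimal. The event $\{\tau=h\}$ is determined by $s_1,\dots,s_h$. The conditional expected regret is therefore
$$\mathbb E_t\big[\mathbf 1\{\tau\le H\}\,(V_\tau^\star-V_\tau^\pi)(s_\tau)\big],$$
which is at most $\mathbb E_tc_t$ by (8).

Equal feature vectors give equal transition laws. By (a), we can therefore couple $\pi$ and $\pi^\theta$ so that their states agree through step $\tau$. If $\tau\le H$, then (b) shows that the pair played by $\pi^\theta$ at step $\tau$ is not $2\epsilon$-stable. This proves the second claim. ∎

### C.2 Proof of Theorem 1

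Invalid episodes contribute at most $2HT\cdot T^{-1}=2H$ to the regret. From now on, all sums and counters refer to the initial segment of valid episodes.

The switching rule gives $HN\le S+H$, and an exploration episode costs at most $2H$. By Lemma 3,
$$\mathtt{Regret}_\theta(T)\le3\,\mathbb ES+4H. \tag{9}$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives, for each $h$,
$$\sum_t(b_h^t)^2\le2d\log(1+T)\le2d\iota. \tag{10}$$
We split $S$ according to whether $m_t<m$.

**Episodes with $m_t<m$.** There are none if $m\le n+1$. Otherwise, let $N_m$ count the exploration episodes among them. Lemma 2 and (10) give
$$\mathbb EN_m\le18\,dH^2\iota\,(m\vee\beta^2)/\gamma^2.$$
Since $m_t$ is nondecreasing, these episodes come first. At the start of the last exploitation episode among them, the switching rule gives $S\le HN\le HN_m$. That episode adds at most $2\beta H$. Their total charge is thus at most $HN_m+2\beta H$.

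**Episodes with $m_t\ge m$.** Let $Z$ count the exploitation episodes among them with $\tau\le H$. Only these are charged. By Cauchy–Schwarz and (10), their total charge is at most $2\beta H\sqrt{2d\iota Z}$. Lemma 3 and the monotonicity of $\mathsf F_\theta$ give $\mathbb EZ\le T\,\mathsf F_\theta(2\epsilon(m))$.

Insert both bounds into (9) and apply Jensen's inequality. ∎

### C.3 Proof of Theorem 2

Write $R=R^\star$ and take $m=\max\{n+1,\gamma^2R\}\ge(n+\gamma^2R)/2$. The middle term of Theorem 1 appears only if $m=\gamma^2R>1$. It is then at most $dH^3\iota\beta^2R$.

For the last term, Lemma 1, (3) and (1) give
$$T\,\mathbb E_\theta\mathsf F_\theta(2\epsilon(m))\le TH\,\kappa\Big(\frac{16d^2H\beta}{\sigma\sqrt m}\Big)\le23\,d^2H^2\beta R^2.$$
Jensen's inequality and $\beta=c_0dH\sqrt\iota$ give the stated bound.

For the modulus (4) with $n=0$, equation (1) becomes $R^2\asymp T\min\{1,CR^{-(p-1)/(2p)}\}$. Solving it gives the stated rate. ∎

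### C.4 Proof of Proposition 1

We use the global optimism of Zanette et al. (2020), applied at the first unstable state. Throughout, ties between greedy actions are broken by smallest index.

Let $\psi_hV^u$ be the coefficient vector of $\mathbb P_hV^u$. Let $\widehat w_h^\chi(u)$ be the regression of Appendix A with $V_{h+1}=V^u$. Consider only vectors whose linear functions are bounded by $H$. Call an episode valid if (5) has held so far for all such $u$ and both values of $\chi$. The proof of Lemma 4 gives the same probability bound.

**Exploitation.** Let $\mathcal W$ be the set of tuples $(u_1,\dots,u_H)$ with $u_{H+1}=0$ and
$$\|u_h-\widehat w_h^1(u_{h+1})\|_{\Lambda_h}\le\beta\qquad\text{for all }h.$$
In a valid episode, $w\in\mathcal W$, and every $u\in\mathcal W$ has Bellman residuals of absolute value at most $2\beta b_h$. Hence $\|\langle\phi_h,u_h-w_h\rangle\|_\infty\le2\beta H/\sqrt{m_t}$. The normalization gives $\|u_h-w_h\|\le\epsilon(m_t)/2$.

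Pick any $\widehat w\in\mathcal W$. Follow its greedy policy until the first step $\tau$ at which its action is not $\epsilon(m_t)$-stable. From that step on, follow the greedy policy of a tuple $u\in\mathcal W$ maximizing $V^{u_\tau}(s_\tau)$. Record $c_t$ as before.

Facts (a) and (b) hold for the $\widehat w$-greedy action. With the common tie-breaking rule, the actions before $\tau$ are exactly those of $\pi^\theta$. Also $V_\tau^\star(s_\tau)\le V^{u_\tau}(s_\tau)$. Unrolling the residuals from step $\tau$ gives both conclusions of Lemma 3.

**Exploration.** Choose $k,v$ as in Lemma 2. Consider tuples $(u_1,\dots,u_k)$ with $u_k=\pm v$ that satisfy the same constraints for $h<k$, with $\chi=0$. After seeing $s_1$, follow one that maximizes $V^{u_1}(s_1)$, and act arbitrarily after step $k$.

The exact reward-free backups of $v$ and of $-v$ are feasible. Therefore
$$\gamma\le\mathbb E_tV^{u_1}(s_1)\le\mathbb E_t\Big[|\langle\phi_k,v\rangle|+2\beta\sum_{h<k}b_h^t\Big].$$
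This implies (7), and hence Lemma 2. Sections C.2 and C.3 now apply unchanged, as does Lemma 1. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

**Parameters.** Write $R=R^\star$ and $z=1/(\sigma\sqrt{n+\gamma^2R})\in(0,\infty]$, so that $R^2=T\kappa(z)$. Set
$$K=2\vee\lceil1/z\rceil,\qquad \delta=\frac1{4K},\qquad \alpha=\frac12\kappa\Big(\frac1{4K+2}\Big),$$
$$\eta=\frac1{128\,\sigma\delta^2R},\qquad g=14\gamma\le\frac14.$$
Since $\min\{1,z\}/10\le1/(4K+2)\le z$, inequality (3) gives
$$R^2/20\le\alpha T\le R^2. \tag{11}$$
The hypothesis on $R$ gives $\delta^{-2}\le64\max\{1,\sigma^2(n+\gamma^2R)\}\le128\sigma R$. Thus $\eta\le1$.

**The instance.** Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$. Rewards are $\pm1$ with the prescribed means. There are three states.

- The *common* state has probability $1-\alpha$. Its four actions have features $0$, $y_0=-e_0/2$, $y_1=y_0+ge_1$ and $y_2=y_0+ge_2$.
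- The *rare* state has probability $\alpha$. Its actions have features $\eta(0,\cos k\delta,\sin k\delta)$ for $|k|\le K$.
- A state of probability zero has features $e_0,e_1,e_2$. The offline data contain $n$ samples of each.

Draw $\theta$ uniformly from the cube
$$[\tfrac12,\tfrac12+\sigma]\times[\sigma,2\sigma]\times[-\tfrac\sigma2,\tfrac\sigma2].$$
This law is $\sigma$-smooth, and $\|\theta\|\le1$. At the common state, the zero action is always optimal and every other action has gap at least $1/8$.

**The assumptions hold.** Let $\mu$ give mass $1/8$ to each common action and $1/(4K+2)$ to each rare action. A set $E$ containing a common action has $\kappa(\mu(E))=1$. Any other set is visited with probability at most $\alpha$, and with probability zero unless $\mu(E)\ge1/(4K+2)$. So Assumption 1 holds for all policies. For the modulus (4), every density ratio has $L^p$ norm at most
$$8+\alpha(4K+2)^{1-1/p}\le8+C/2\le C.$$

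For a unit vector $v$, we have $\max_i|\langle y_i,v\rangle|\ge g\|v\|_\infty/2\ge g/(2\sqrt3)$. Switching the common action from $0$ to the maximizing $y_i$ changes $\mathbb E\langle\phi,v\rangle$ by at least $g/(4\sqrt3)\ge2\gamma$. One of these two policies therefore has $|\mathbb E\langle\phi,v\rangle|\ge\gamma$. The third state supplies the normalization of Proposition 1.

**A pair of parameters.** Let $\Theta'$ consist of the parameters $\theta=(\theta_0,\ell\cos\varphi,\ell\sin\varphi)$ with
$$\theta_0\in[\tfrac12,\tfrac12+\sigma],\qquad \ell\in[1.1\sigma,2\sigma],\qquad \varphi\in[-\tfrac14,0].$$
This set lies in the cube and has probability at least $1/3$. Obtain $\theta'$ by replacing $\varphi$ with $\varphi+2\delta\le1/4$. This rotation preserves volume, keeps $\theta'$ in the cube, and satisfies $\|\theta-\theta'\|\le4\sigma\delta$.

For a rare action, write $\omega=k\delta-\varphi$, so that $|\omega|\le1/2$. The best rare action has $|\omega|\le\delta/2$. Hence an action with $|\omega|\ge\delta$ has gap
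$$\Delta\ge\eta\ell\,\big(\cos(\omega/2)-\cos\omega\big)\ge\eta\sigma\omega^2/3. \tag{12}$$
The same bound holds for $\theta'$ with its own angle.

**Information.** The KL divergence between $\pm1$ variables with means $a,a'\in[-\frac12,\frac12]$ is at most $2(a-a')^2$. All means that differ between $\theta$ and $\theta'$ lie in this range.

Suppose $\mathtt{Regret}_\theta(T)\le R$. By the chain rule, the divergence $D$ between the laws of the whole interaction under $\theta$ and $\theta'$ has three parts.

- The offline data contribute at most $32n\sigma^2\delta^2$.
- The nonzero common actions are played at most $8R$ times in expectation. They contribute at most $256g^2\sigma^2\delta^2R$.
- The two means of a rare action differ by at most $4\eta\sigma\delta(|\omega|+\delta)$. By (12), $\omega^2\le\delta^2+3\Delta/(\eta\sigma)$. One play therefore contributes at most $192\,\eta\sigma\delta^2\Delta+128(\eta\sigma\delta^2)^2$.

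Using $\delta\le z$, the definition of $\eta$, and (11), we get
$$D\lesssim\sigma^2\delta^2(n+\gamma^2R)+\eta\sigma\delta^2R+\alpha T(\eta\sigma\delta^2)^2\lesssim1.$$

**Testing.** Let $G_t$ be the event that the action the learner would choose at the rare state in round $t$ has $|\omega|\ge\delta$. Outside $G_t$, that action is at angle at least $\delta$ from $\varphi+2\delta$. The Bretagnolle–Huber inequality gives
$$\Pr\nolimits_\theta(G_t)+\Pr\nolimits_{\theta'}(G_t^c)\ge e^{-D}/2.$$
The state in round $t$ is independent of $G_t$. By (11) and (12),
$$\mathtt{Regret}_\theta(T)+\mathtt{Regret}_{\theta'}(T)\ge\alpha T\cdot\frac{\eta\sigma\delta^2}3\cdot\frac{e^{-D}}2\gtrsim R.$$
This conclusion is immediate if $\mathtt{Regret}_\theta(T)>R$. Integrating over $\Theta'$ gives $2\,\mathbb E_\theta\mathtt{Regret}_\theta(T)\gtrsim R$. ∎

### D.2 Proof of Proposition 2

**LSVI-UCB.** Take $H=1$, one state, and noiseless rewards. The four features are $0$, $x=(T^{-1/2},0)$ and $y_\pm=(\pm1,1)/\sqrt2$. Let $\theta$ be uniform on $[-0.07,-0.02]\times[-0.6,-0.55]$. The coverability is at most 4, $\gamma=1/\sqrt2$, and the zero action is optimal.

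The ridge bias at a feature vector $v$ is at most $\sqrt\lambda\,\|v\|_{\Lambda^{-1}}$. So the optimistic index of $v$ exceeds its mean by an amount between $\frac12B\|v\|_{\Lambda^{-1}}$ and $\frac32B\|v\|_{\Lambda^{-1}}$. The zero action has index 0.

Each $y_\pm$ has mean below $-1/3$. After $j$ plays, its index is at most $-\frac13+\frac32Bj^{-1/2}$, so it is played at most $21B^2$ times. Thus $\Lambda_{11}\le\lambda+21B^2+1\le25B^2$ throughout. Since $\|(1,0)\|_{\Lambda^{-1}}\ge\Lambda_{11}^{-1/2}$, the index of $x$ is always at least $(0.1-0.07)/\sqrt T>0$. The zero action is never played, and the regret is at least $\sqrt T/50$.

**Posterior sampling.** Build the instance of D.1 with $\gamma=n=0$, $\sigma=1/4$ and $\kappa(z)=\min\{1,16z\}$. Every algorithm has smoothed regret $\Omega(\sqrt T)$ on it. Now change $g$ from 0 to $1/4$, so that Assumption 2 holds with $\gamma=1/56$. The actions $y_i$ are suboptimal for every parameter in the cube. Posterior sampling never plays them, so its regret is unchanged. ∎

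## E Auxiliary lemma

The following is the covering argument of Jin et al. (2020), with a variable bonus.

**Lemma 4.** *For fixed $\theta$ and a large enough $c_0$, inequality (5) holds in all episodes with probability at least $1-1/T$.*

*Proof.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\phi_i$ be predictable with norm at most 1, and let $\xi_i$ be martingale differences with $|\xi_i|\le L$. Then with probability at least $1-\delta_0$, simultaneously for all sample sizes up to $\bar T$,
$$\Big\|\sum_i\phi_i\xi_i\Big\|^2_{\Lambda^{-1}}\le L^2\big(d\log(1+\bar T)+2\log(1/\delta_0)\big).$$

Every value function computed by the algorithm has the form
$$\mathrm{clip}_{[-H,H]}\max_a\big(\langle\phi,u\rangle+\sqrt{\phi^\top A\phi}\,\big),\qquad \|u\|\le2H\bar T,\quad 0\preceq A\preceq8\beta^2\bar TI.$$
Changing $(u,A)$ to $(u',A')$ moves it by at most $\|u-u'\|+\|A-A'\|^{1/2}$. This class therefore has a $1/\bar T$-net of log-size $O(d^2\log(\beta\bar T))$.

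Apply the inequality to $\xi_i=\chi r_i+V(s_i')-\langle\phi_i,\chi\theta_h+\psi_hV\rangle$, with $L=4H$. Take a union bound over the net, $h$ and $\chi$. Passing from the net to the whole class adds at most 2 to the norm. Finally,
$$\widehat w_h-\chi\theta_h-\psi_hV=\Lambda_h^{-1}\Big(\sum_i\phi_i\xi_i-\chi\theta_h-\psi_hV\Big),$$
and $\|\chi\theta_h+\psi_hV\|\le1+H\sqrt d$. The left side of (5) is thus $O(dH\sqrt{\iota+\log c_0})$, which is at most $\beta$ for large $c_0$. ∎
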